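\documentclass[a4paper,10pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\dtau}{\,d\tau}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the Quantization of Control Systems without Relaxed Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven models of autonomous systems become usable for control once the input is restricted to finitely many values. The main theorem of Peitz and Bieker bounds the trajectory error caused by this restriction. Its proof combines a measurable selection of relaxed controls with the error analysis of sum-up rounding. In this paper we give a self-contained proof of about half a page that needs neither. We follow a single number, the distance from the tracking error to a scaled copy of the polytope of available velocities. The pigeonhole principle selects the next input, convexity bounds the growth of the distance, and Gr\"onwall's inequality concludes. The resulting control switches on a prescribed grid, with a discretization error of first order. For control-affine systems, the constant grows linearly with the control dimension, even if all vertices of a box are used as inputs.
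\end{abstract}

Many technical systems are operated with only a few input values. Sometimes the hardware requires this, as with gears or valves. In the QuaSiModO framework of Peitz and Bieker \cite{PB} it is a modeling decision: the control set $U$ is replaced by a subset $V=\{u^1,\dots,u^m\}$, and one autonomous surrogate model is learned for each $u^j$. The performance guarantees of the framework rest on \cite[Theorem~2.5]{PB}. It says that every trajectory driven by inputs from $U$ can be followed with inputs from $V$, up to an arbitrarily small error and a term that measures how far the velocities lie outside the convex hull of those generated by $V$.

Results of this type go back to the relaxation theorem of Filippov and Wa\.zewski and to the chattering lemma \cite{AC,Ber}. The usual proofs first describe the motion by time-dependent convex weights, called a \emph{relaxed control}, and then imitate these weights by switching. In \cite{PB}, the first stage is a measurable selection and the second is the theorem of Sager, Bock and Diehl on \emph{sum-up rounding} (SUR) \cite{SBD}. For Euler discretizations of nonconvex differential inclusions, Grammel \cite{Gra} obtained the order $1/2$ and Sandberg \cite{San08,San09} the order $1$.

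The proof presented here works directly with the two trajectories. For a switching time $h$, it has three steps:
\begin{enumerate}[(i)]
\item \textbf{Projection} of the current tracking error onto $mh$ times the velocity polytope;
\item \textbf{Selection} of an input whose weight in the projection is at least $h$;
\item \textbf{Estimation} of the distance to the scaled polytope while this input is applied.
\end{enumerate}
The closest earlier work is Sandberg's. The idea of keeping the target a few convexified steps ahead, and the pigeonhole argument in (ii), both appear there; see the proofs of \cite[Theorems~2.2 and~3.2]{San09}. The underlying fact from convex geometry is older \cite{Sch}. Choosing a control from a nearest point is familiar from the extremal shift of Krasovskii and Subbotin \cite{KS}, and invariant sets for accumulated errors are a standard tool in error diffusion \cite{Adl}. Our contribution is to attach one scaled polytope to the reference trajectory, which reduces the whole proof to the addition of two inclusions.

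We construct the control in Section~\ref{sec:steps} and prove the theorem in Section~\ref{sec:proof}. Nothing after that is needed for the proof. The rest of Section~\ref{sec:guarantees} contains consequences and an example, and Section~\ref{sec:discussion} compares the argument with the earlier ones.

\section{Construction steps}\label{sec:steps}

We work in the setting of \cite[Theorem~2.5]{PB}. The maximum norm is denoted by $\norm{\cdot}$, its closed unit ball by $B$, and the distance from a point to a set by $\dist$. Let $Y\subseteq\R^{n_y}$, let $U\subseteq\R^{n_u}$ be bounded, and let $g:Y\times U\to\R^{n_y}$ be continuous and $L_g$-Lipschitz in its first argument. We are given a measurable control $u:[0,T]\to U$ with trajectory $y:[0,T]\to Y$, and we look for a control $\bar u:[0,T]\to V$ whose trajectory $\bar y$ stays close to $y$. Here
\[
y(t)=y_0+\int_0^t g(y(\tau),u(\tau))\dtau,\qquad
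\bar y(t)=\bar y_0+\int_0^t g(\bar y(\tau),\bar u(\tau))\dtau .
\]
As in \cite{PB}, the flows of the systems $g(\cdot,u^j)$ are understood to exist in $Y$. For $Y=\R^{n_y}$ this is automatic.

\subsection{Quantization:}
The set $V=\{u^1,\dots,u^m\}\subseteq U$ defines velocities along $y$, their polytope, and a gap:
\[
g_j(t)=g(y(t),u^j),\qquad K(t)=\Conv\{g_1(t),\dots,g_m(t)\},\qquad
D=\sup_{t\in[0,T],\,v\in U}\dist\big(g(y(t),v),K(t)\big).
\]
We put $M_1=TD$ and assume $D<\infty$, since there is nothing to prove otherwise. The remaining hypothesis of \cite{PB} is that $\norm{\dot g_j}\le C_1$ and $\norm{g_j}\le C_2$ almost everywhere. Each $g_j$ is a Lipschitz function of the absolutely continuous curve $y$, so it is absolutely continuous and therefore $C_1$-Lipschitz. Taking convex combinations, we obtain
\begin{equation}\label{eq:facts}
K(\tau)\subseteq K(t)+C_1|t-\tau|B\qquad\text{and}\qquad K(t)\subseteq C_2B
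\qquad\text{for all }t,\tau\in[0,T].
\end{equation}

\subsection{Projection \& Selection:}\label{sec:rule}
Fix $h>0$ and the grid $t_i=ih$. We write
\[
x(t)=y(t)-\bar y(t)\qquad\text{and}\qquad r(t)=\dist\big(x(t),\,mh\,K(t)\big).
\]
Suppose that $\bar y$ has been constructed up to $t_i$. Take a point of $mhK(t_i)$ nearest to $x(t_i)$ and express it as
\begin{equation}\label{eq:rule}
\sum_{l=1}^m q_l\,g_l(t_i),\qquad q_l\ge0,\qquad\sum_{l=1}^m q_l=mh.
\end{equation}
Some weight satisfies $q_j\ge h$. \emph{Set $\bar u=u^j$ on $[t_i,t_{i+1})$.}

\section{Performance guarantees}\label{sec:guarantees}

\subsection{Distance between the trajectories}\label{sec:proof}
Applying $u^j$ for a time $s$ uses up the amount $s$ of the weight $q_j$, while the motion of $y$ supplies new weights of total amount $s$. The following lemma makes this precise.

\begin{lemma}\label{lem:step}
If $t=t_i+s\le T$ with $0<s\le h$, then
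\[
r(t)\le r(t_i)+s\,(D+mhC_1)+L_g\int_{t_i}^t\norm{x(\tau)}\dtau .
\]
\end{lemma}

\begin{proof}
Since $q_j\ge s$, subtracting $s\,g_j(t_i)$ from \eqref{eq:rule} leaves nonnegative weights with sum $mh-s$, that is, a point of $(mh-s)K(t_i)$. By \eqref{eq:facts},
\begin{equation}\label{eq:one}
x(t_i)-s\,g_j(t_i)\in(mh-s)K(t)+\big(r(t_i)+(mh-s)sC_1\big)B .
\end{equation}
For almost every $\tau\in[t_i,t]$ we have
\[
\dot x(\tau)+g_j(t_i)=\dot y(\tau)+\big[g_j(t_i)-g_j(\tau)\big]+\big[g(y(\tau),u^j)-g(\bar y(\tau),u^j)\big].
\]
The first term on the right is within $D$ of $K(\tau)$, hence within $D+C_1(t-\tau)$ of $K(t)$. The brackets have norm at most $C_1(\tau-t_i)$ and $L_g\norm{x(\tau)}$. So the sum is within $D+sC_1+L_g\norm{x(\tau)}$ of $K(t)$. Integrating, with Jensen's inequality for the convex function $\dist(\cdot,K(t))$, gives
\begin{equation}\label{eq:two}
x(t)-x(t_i)+s\,g_j(t_i)\in sK(t)+\Big(sD+s^2C_1+L_g\int_{t_i}^t\norm{x(\tau)}\dtau\Big)B .
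\end{equation}
Add \eqref{eq:one} and \eqref{eq:two}, and note that $(mh-s)K(t)+sK(t)=mhK(t)$ by convexity.
\end{proof}

The second assertion of the next result is \cite[Theorem~2.5]{PB}.

\begin{theorem}\label{th:main}
In the setting of Section~\ref{sec:steps}, for every $\bar y_0\in Y$ and $h>0$, the control of Section~\ref{sec:rule} satisfies
\begin{equation}\label{eq:main}
\norm{y(t)-\bar y(t)}\le\big(tD+mh\,(2C_2+C_1t)+\norm{y_0-\bar y_0}\big)\,e^{L_gt}\qquad\forall t\in[0,T].
\end{equation}
In particular, for every $\varepsilon>0$ there is a piecewise constant $\bar u:[0,T]\to V$ with
\[
\norm{y(t)-\bar y(t)}\le\big(M_1+\varepsilon+\norm{y_0-\bar y_0}\big)\,e^{L_gt}\qquad\forall t\in[0,T].
\]
\end{theorem}

\begin{proof}
By \eqref{eq:facts}, $r$ and $\norm{x}$ differ by at most $mhC_2$. Summing Lemma~\ref{lem:step} over the steps up to time $t$ therefore yields
\[
\norm{x(t)}\le\norm{x(0)}+2mhC_2+t\,(D+mhC_1)+L_g\int_0^t\norm{x(\tau)}\dtau .
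\]
Gr\"onwall's inequality gives \eqref{eq:main}. For the second assertion, choose $h$ with $mh(2C_2+C_1T)\le\varepsilon$.
\end{proof}

\begin{remark}\label{rem:dim}
The number $m$ enters only as a bound on the number of nonzero weights in \eqref{eq:rule}. If every $K(t)$ has affine dimension at most $d$, then $d+1$ weights suffice by Carath\'eodory's theorem. Using $(d+1)hK(t)$ as the scaled polytope, we get \eqref{eq:main} with $d+1$ in place of $m$. One may always take $d=n_y$, and $d=n_u$ for control-affine systems. For such a system with $V$ the vertices of a box, the factor $2^{n_u}$ becomes $n_u+1$.
\end{remark}

\begin{remark}
The proof is valid for any norm. Moreover, the constants $C_1$ and $C_2$ exist whenever $D<\infty$. Indeed, the $g_j$ are continuous and hence bounded, and $\norm{\dot y}\le C_2+D$ allows $C_1=L_g(C_2+D)$.
\end{remark}

\subsection{Bounds with and without model error}
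Bounds for the objective follow as in \cite{PB}. Let $T=ph$ and $\bar y_0=y_0$, and identify $v\in U^p$ with a control that is constant on each grid interval. Its cost is $J(v)=\sum_{i=1}^pP(y_v(t_i))$, where $y_v$ is its trajectory and $P$ is $L_P$-Lipschitz.

\begin{corollary}\label{cor:cost}
Let $u^*$ minimize $J$ on $U^p$, and let $M_1,C_1,C_2$ refer to its trajectory. Let $v^*$ minimize on $V^p$ a surrogate objective $J^r$ with $|J^r-J|\le\rho$ on $V^p$. Then
\[
0\le J(v^*)-J(u^*)\le L_P\big(M_1+mh(2C_2+C_1T)\big)\sum_{i=1}^pe^{L_gt_i}+2\rho .
\]
The case without model error is $J^r=J$ and $\rho=0$.
\end{corollary}

\begin{proof}
The lower bound holds because $V\subseteq U$. Let $\bar u\in V^p$ be the control constructed for $u=u^*$. Then $J(v^*)\le J^r(v^*)+\rho\le J^r(\bar u)+\rho\le J(\bar u)+2\rho$, and \eqref{eq:main} bounds $J(\bar u)-J(u^*)$ term by term.
\end{proof}

\subsection{Example}
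The term $2mhC_2$ in \eqref{eq:main} is in general optimal up to a factor of $4$. Let $m$ be even, let $U\subseteq\R^m$ be the probability simplex, and let $V$ be its set of vertices. Take $g(y,u)=Gu$, where the rows of $G$ are all vectors in $\{-1,1\}^m$. Then $\norm{Gz}=\norm{z}_1$ for all $z$, and we have $D=C_1=L_g=0$ and $C_2=1$.

Let $u\equiv(1/m,\dots,1/m)$, $\bar y_0=y_0$ and $T=mh/2$. Any control with values in $V$ that switches only on the grid leaves at least $m/2$ inputs unused. The vector $z=\int_0^T(u-\bar u)\dtau$ thus has at least $m/2$ entries equal to $h/2$. Its entries sum to zero, so $\norm{y(T)-\bar y(T)}=\norm{z}_1\ge mh/2$.

\section{Discussion of the simplification and its limitations}\label{sec:discussion}

\paragraph*{Advantages:}
Besides the pigeonhole principle, the proof of Theorem~\ref{th:main} uses only the inequalities of Jensen and Gr\"onwall. Each of the following earlier routes also needs a Gr\"onwall-type estimate, and reaches it through an intermediate control or trajectory.
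\begin{itemize}
\item The proof in \cite{PB}, together with the part delegated to \cite{SBD}, selects a measurable relaxed control, bounds the accumulated rounding error of its weights, and transfers that bound to the state space by integration by parts. None of these three steps occurs here.
\item The chattering lemma \cite{Ber} starts from a relaxed control and subdivides each time interval in proportion to the averaged weights. This is elementary, too. However, the switching times do not lie on a prescribed grid, so a further rounding step is needed to produce an element of $V^p$. Lemma~\ref{lem:step} needs no relaxed control and no subdivision, and it gives the first-order bound on the grid at once.
\item Sandberg \cite{San09} first passes to the Euler scheme of the convexified inclusion, using a theorem of Dontchev and Farkhi \cite{DF}. He then uses an approximate inclusion between iterated set-valued Euler maps, and the general constant is quadratic in the dimension. For the single polytope $mhK(t)$, that inclusion is replaced by the identity $aK+bK=(a+b)K$ for $a,b\ge0$, and our constant is linear in the dimension.
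\end{itemize}
In addition, the control of Section~\ref{sec:rule} is a feedback. It depends only on $y(t_i)$ and $\bar y(t_i)$ and requires no knowledge of $u$.

\paragraph*{Limitations:}
The theorem of \cite{PB} is obtained in full. Its proof and corollary there also contain the explicit discretization term $M_2(h)=(m-1)h(C_2+C_1T)$. For $m\ge2$, our term $mh(2C_2+C_1T)$ is larger by a factor of at most $2m/(m-1)\le4$, although Remark~\ref{rem:dim} matches or improves $M_2$ as soon as $m\ge2d+3$.

Some loss is unavoidable for a feedback. For $\dot y=u$, $U=[-1,1]$, $V=\{-1,1\}$ and $\bar y_0=y_0$, the input $u$ may be opposite to the first value of $\bar u$. The error is then $2h$, whereas $M_2(h)=h$. For completeness, Appendix~\ref{app} proves the bound with exactly $M_2$. That argument follows the route of \cite{PB,SBD} and is not part of the claimed simplification. We do not revisit the bounds (E2) and (E3) of \cite{PB}, which concern solutions of the relaxed surrogate problem.

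\section{Conclusion}
The quantization theorem behind QuaSiModO follows from a one-step estimate for the distance between the tracking error and a scaled velocity polytope. The same estimate provides a feedback on a fixed grid, a first-order discretization error, and a constant governed by the dimension of the polytope.

\appendix
\section*{Appendix}
\section{The constant $M_2$ for controls that look one step ahead}\label{app}

Since $C_1$ and $C_2$ bound the individual functions $g_j$, we estimate the rounding error of SUR in the $\ell^1$ norm.

\begin{proposition}
In the setting of Section~\ref{sec:steps}, for every $\bar y_0\in Y$ and $h>0$ there is a control $\bar u:[0,T]\to V$, constant on each grid interval, with
\[
\norm{y(t)-\bar y(t)}\le\big(tD+(m-1)h(C_2+C_1t)+\norm{y_0-\bar y_0}\big)e^{L_gt}\qquad\forall t\in[0,T].
\]
Consequently, Corollary~\ref{cor:cost} also holds with $M_2(h)$ in place of $mh(2C_2+C_1T)$.
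\end{proposition}

\begin{proof}
Fix $\eta>0$ and a finite ordered subset of the probability simplex in $\R^m$ that is $\eta$-dense for $\norm{\cdot}_1$. Let $\alpha(t)$ be its first element that minimizes $\norm{g(y(t),u(t))-\sum_l\alpha_lg_l(t)}$. The minimum is at most $D+\eta C_2$. The function $\alpha$ is measurable, being determined by finitely many comparisons of measurable functions. Extend it by a constant beyond $T$.

Define $\omega$ and $\delta(t)=\int_0^t(\alpha-\omega)\dtau$ recursively. On $[t_i,t_{i+1})$, let $\omega$ be the $j$-th unit vector and $\bar u=u^j$, where $\hat\omega_j$ is a largest entry of $\hat\omega=\delta(t_i)+\int_{t_i}^{t_{i+1}}\alpha\dtau$. The entries of $\delta$ sum to zero and those of $\hat\omega$ sum to $h$, so $\hat\omega_j>0$. On $[t_i,t_{i+1}]$, the entry $\delta_j$ is nonincreasing and the others are nondecreasing. Hence
\[
\delta_j(t)\ge\hat\omega_j-h>-h\qquad\text{and}\qquad\delta_l(t_i)\le\delta_l(t)\le\hat\omega_j\quad(l\ne j).
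\]
By induction, all entries of $\delta$ always exceed $-h$.

We show, also by induction, that $\norm{\delta(t)}_1\le(m-1)h$. If $\delta_j(t)\ge0$, no entry has a larger negative part than at $t_i$. As $\norm{\delta}_1$ is twice the sum of the negative parts, $\norm{\delta(t)}_1\le\norm{\delta(t_i)}_1$. If $\delta_j(t)<0$, then $\hat\omega_j<h$, so all entries have modulus at most $h$. Some entry $\delta_l(t)$ is positive, and $|\delta_j(t)|+|\delta_l(t)|\le(h-\hat\omega_j)+\hat\omega_j=h$. The other entries contribute at most $(m-2)h$.

Now put $x=y-\bar y$ and $w=x-\sum_l\delta_lg_l$. Then $w(0)=x(0)$ and $\norm{x-w}\le(m-1)hC_2$. The function $w$ is absolutely continuous, and almost everywhere
\[
\dot w=\Big(\dot y-\sum_l\alpha_lg_l\Big)+\big(g(y,\bar u)-g(\bar y,\bar u)\big)-\sum_l\delta_l\dot g_l .
\]
Thus $\norm{\dot w}\le D+\eta C_2+L_g\norm{x}+(m-1)hC_1$. Integration and Gr\"onwall's inequality give the claim with $D+\eta C_2$ in place of $D$. There are only finitely many grid controls on $[0,T]$, so one of them serves for a sequence $\eta\to0$.
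\end{proof}

\end{document}
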